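\documentclass[letterpaper,twocolumn,prl]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A Speed Limit for Stable Simple Spike Patterns in Leaky
Integrate-and-Fire Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A designed pattern of spikes can only be observed if it is stable. We
consider identical leaky integrate-and-fire neurons with a common delay, and
non-degenerate patterns in which each neuron fires once per period, faster
than it would in isolation. Networks realizing such a pattern always exist.
Here we show that their Floquet multipliers obey sum rules that do not depend
on the couplings. As a consequence the pattern is unstable in all of these
networks unless a critical number of spikes is in transit at all times. This
bounds the period from below, whatever the size, topology and coupling
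strengths of the network. For patterns whose pauses are sufficiently short we
construct stable networks which show that the critical number is exact up to
an additive constant independent of the network size.
\end{abstract}

\maketitle

Sequences of spikes that recur with millisecond precision have been reported
in cortical circuits \cite{A93,I04}. If recurrent dynamics generates such a
sequence, the sequence has to solve the equations of motion and it has to
survive small perturbations. Memmesheimer and Timme \cite{MT06,MT06b} settled
the first requirement for pulse-coupled neurons with delays by describing all
networks in which a given periodic pattern exists. A \emph{simple} pattern,
with one spike per neuron and period, can be realized under mild conditions:
by inhibition alone if it is slower than the free oscillation of the neurons,
and by excitation alone if it is faster. They also found that stability
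changes from one realization to another. For leaky integrate-and-fire neurons,
purely inhibitory networks are stable and purely excitatory ones are unstable
\cite{MT06,MT10} (cf.\ \cite{J02,JMT08}). This takes care of slow patterns,
and leaves networks of mixed sign as the candidates for fast ones. Other
studies determine the stability of synchronous or splay states in a given
network \cite{GHC96,ZLPT07}, or demonstrate numerically that random patterns
can be stored stably in a model with smooth synaptic responses \cite{AL24}.

To our knowledge it has remained open whether the guarantee of existence can
be improved to a guarantee of stability. A simple pattern of $N$ neurons
leaves $N(N-1)$ couplings free \cite{MT06}. Is this always enough to make it
stable? If not, which patterns can be stabilized?

In this Letter we address these questions for fast, non-degenerate simple
patterns of identical leaky integrate-and-fire neurons with a common delay,
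both with and without self-coupling. We first prove a lower bound on the
number of spikes that a stable pattern keeps in transit, valid for all
networks. We then construct networks that attain the bound up to an additive
constant, for every pattern whose pauses are sufficiently short. Delays are
known to limit the control of a single unstable mode \cite{C04,MM07}, and the
diagonal and the cycles of a matrix are known to constrain its spectrum
\cite{M58,B13}. The lower bound combines these two ideas.

We use the model of Refs.~\cite{MS90,MT06} with $N\geq2$ neurons. The phase
$\phi_l$ of neuron $l$ grows at unit rate. At $\phi_l=1$ the neuron fires and
is reset to zero. Its potential is $U(\phi_l)$, where
$U(\phi)=(1-e^{-\gamma\phi})/(1-e^{-\gamma})$ and $\gamma>0$. A spike of
neuron $j$ arrives after a delay $\tau>0$ and adds $\eps_{lj}\in\mathbb{R}$ to
this potential. We write $k_0=1$ if self-coupling is allowed and $k_0=2$ if
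$\eps_{ll}=0$ is required. All constants below may depend on this choice.

In a simple pattern of period $T$, neuron $l$ fires at the times $t_l+nT$,
$n\in\mathbb{Z}$. Throughout, a \emph{pattern} is simple, fast ($T<1$) and
non-degenerate (no two firing times coincide or differ by exactly $\tau$). We
set
\begin{equation}
a=e^{\gamma(1-T)}>1,\qquad \rho=\tau/T=m+\theta,
\end{equation}
with an integer $m\geq0$ and $0<\theta<1$. Let $F$ be the minimum over $t$ of
the number of spikes in transit, i.e.\ sent in $(t-\tau,t]$. The time average
of this number is $\rho N$, so $F\leq\rho N$.

Between two firings, neuron $l$ receives exactly one spike from each neuron
$j$. That spike was sent a time $\ell_{lj}T$ before the second firing, where
the \emph{lag} $\ell_{lj}\in(\rho,\rho+1)$ equals $(t_l-t_j)/T$ modulo one.
Inputs of larger lag arrive earlier. We replace the couplings by the
\emph{weights}
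\begin{equation}
w_{lj}=-(e^\gamma-1)\,e^{-\gamma T(\ell_{lj}-\rho)}\,\eps_{lj},
\end{equation}
which are positive for inhibition. The variable
$q_l=e^{\gamma(1-\phi_l)}=e^\gamma-(e^\gamma-1)U(\phi_l)$ decays at rate
$\gamma$ from its reset value $e^\gamma$ to the threshold $1$, and each input
lowers it by $(e^\gamma-1)\eps_{lj}$. After a reset at $t_l-T$ we thus have
\begin{equation}
q_l(t)=e^{\gamma(t_l-t)}\Big(a+\sum_{j\text{ arrived by }t}w_{lj}\Big).
\label{eq:q}
\end{equation}
A network realizes the pattern if and only if, for all $l$,
\begin{equation}
\textstyle\sum_j w_{lj}=1-a\label{eq:row}
\end{equation}
and $q_l$ does not reach $1$ before $t_l$. These are the design conditions of
Ref.~\cite{MT06}. We call the inputs of a neuron \emph{safe} if they satisfy
(\ref{eq:row}) and the bracket in (\ref{eq:q}) never drops below $1$. Safe
inputs do not cause early firing. Neither do sufficiently small changes of
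them that preserve (\ref{eq:row}), because the prefactor in (\ref{eq:q}) is
bounded away from $1$ up to the last arrival. A single input of weight $1-a$
is safe, so every pattern has a realization.

How do errors in the spike times evolve? Choose a moment $t_0$ at which no
event occurs and $F$ spikes are in transit, and label the neurons so that
$t_0<t_1<\dots<t_N<t_0+T$. The integers $n_{lj}=\ell_{lj}-(t_l-t_j)/T$ are
non-negative and vanish only if $j<l$. Let the spike at $t_l+nT$ be late by
$\Delta_l(n)$ and put $x_l(n)=e^{\gamma\Delta_l(n)}-1$. For small errors each
neuron receives the same spikes between its firings as before. The threshold
condition, together with (\ref{eq:row}), then gives the exact linear equation
\begin{equation}
x_l(n)=a\,x_l(n-1)+\textstyle\sum_j w_{lj}\,x_j(n-n_{lj}).\label{eq:lin}
\end{equation}
With $u=1-a\zeta$, its characteristic polynomial is
\begin{equation}
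P(\zeta)=\det\big(u\,\delta_{lj}-w_{lj}\zeta^{n_{lj}}\big)
=\textstyle\prod_i(1-\mu_i\zeta),\label{eq:P}
\end{equation}
and the $\mu_i$ are the nonzero Floquet multipliers. By (\ref{eq:row}), one of
them equals $1$; it describes a common shift of all spikes. We call the
pattern \emph{stable} if this multiplier is simple and all others lie inside
the unit circle. Small errors then decay exponentially to a common shift. We
call it \emph{unstable} if some $|\mu_i|>1$, so that arbitrarily small errors
can grow exponentially. Since (\ref{eq:lin}) is exact, both statements hold
for the nonlinear dynamics.

The spikes in transit limit the number of multipliers. The spike sent at
$t_j-n_{lj}T$ arrives after $t_l-T>t_0-T$. Hence the spikes sent at $t_j-iT$,
$1\leq i<n_{lj}$, are all in transit at $t_0$. The degree of column $j$ in
(\ref{eq:P}) therefore exceeds the number of spikes of neuron $j$ in transit
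at $t_0$ by at most one, and
\begin{equation}
\deg P\leq N+F.\label{eq:deg}
\end{equation}

Which properties of the multipliers are the same in all networks? Along a
directed cycle $Z$ of $k$ distinct neurons, the lags add up to an integer $n$,
the \emph{winding} of $Z$. It is also the sum of the $n_{lj}$ along $Z$. The
pair $(k,n)$ lies in
\begin{equation}
\cC=\{(k,n)\in\mathbb{Z}^2:\ k\geq k_0,\ k\rho<n<k(\rho+1)\}.
\end{equation}
Let $w(Z)$ be the product of the weights along $Z$. The expansion of a
determinant over families $\mathcal{Z}$ of disjoint cycles \cite{H62} gives
\begin{equation}
\frac{P}{u^N}=\sum_{\mathcal{Z}}\prod_{Z\in\mathcal{Z}}
\Big(-w(Z)\frac{\zeta^{n(Z)}}{u^{k(Z)}}\Big),\label{eq:cycles}
\end{equation}
where the empty family contributes $1$. Let $\cA$ be the space of formal power
series $\sum_{(k,n)\in\cC}c_{kn}\zeta^nu^{-k}$ with real $c_{kn}$. The set
$\cC$ is closed under addition, so $\cA$ is closed under multiplication, and
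(\ref{eq:cycles}) implies $\ln(P/u^N)\in\cA$. In terms of
$p_n=N^{-1}\sum_i\mu_i^n$ this reads
\begin{equation}
\sum_{n\geq1}\frac{p_n-a^n}{n}\,\zeta^n\in\cA.\label{eq:rules}
\end{equation}

We call $n$ \emph{allowed} if $(k,n)\in\cC$ for some $k$. The intervals
$(k\rho,k(\rho+1))$ for $k$ and $k+1$ overlap exactly when $k>\rho$. Thus
every $n>n_*=\lceil(m+2)\rho\rceil$ is allowed, and $\cA$ contains all series
that start at an order above $n_*$. Condition (\ref{eq:rules}) is therefore a
finite, possibly empty, system of linear equations for $p_1,\dots,p_{n_*}$. We
call these equations the \emph{sum rules}. Since every winding exceeds
$k_0\rho$, they include
\begin{equation}
p_n=a^n\qquad\text{for }1\leq n\leq k_0\rho.\label{eq:first}
\end{equation}
The reason is that a neuron amplifies its own timing error by the factor $a$
in each period, and no correction can return to it in less than the time
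$k_0\tau$.

The sum rules can be met inside the unit disk only if there are enough
multipliers to share the load. Let $c_*(a,\rho)$ be the least total mass of a
non-negative measure $\nu$ on the closed unit disk whose moments
$p_n=\int\mathrm{Re}\,\mu^n\,d\nu$ satisfy (\ref{eq:rules}). Such measures
exist: take the density $\mathrm{const}+2\sum_{n=1}^{n_*}a^n\cos n\varphi$
with respect to $d\varphi/2\pi$ on the unit circle. The minimum is attained by
compactness. The Poisson kernel moves any $\nu$ to the circle without changing
its mass or its moments. By the Carath\'eodory--Toeplitz theorem \cite{GS58},
real numbers $p_0,\dots,p_{n_*}$ are thus the mass and moments of some $\nu$
exactly when the matrix $(p_{|i-j|})_{i,j=0}^{n_*}$ is positive semidefinite.
So $c_*$ is the value of a semidefinite program whose size does not depend on
$N$. Our main result has two parts.

\smallskip
(A) \emph{A pattern with $N+F<c_*N$ is unstable in every network that realizes
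it.}

\smallskip
(B) \emph{There are constants $\delta(\rho)>0$ and $C(a,\rho)$ with the
following property. If consecutive spikes of a pattern are at most $\delta T$
apart and $N+F\geq c_*N+C$, then the pattern is stable in some network that
realizes it.}

\smallskip
Part (A) follows at once. If all $|\mu_i|\leq1$, place the mass $1/N$ at each
multiplier. This measure satisfies (\ref{eq:rules}), and by (\ref{eq:deg}) its
mass is at most $1+F/N$. Before proving (B), we evaluate the bound.

For $\rho<3/2$, inspection of $\cC$ shows that all $n>k_0\rho$ are allowed, so
(\ref{eq:first}) lists all the sum rules. This yields
\begin{equation}
\begin{array}{c|ccc}
c_* & \ \rho<\frac12\ & \ \frac12\leq\rho<1\ & \ 1<\rho<\frac32\\[2pt]\hline
k_0=1 & 0 & 0 & a\\
k_0=2 & 0 & a & a^2
\end{array}\label{eq:table}
\end{equation}
Indeed, the mass is at least $|p_n|$. Equality holds for the mass $a$ at
$\mu=1$ if there is one rule, and for the masses $(a^2\pm a)/2$ at $\mu=\pm1$
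if there are two. For example, let $\gamma=2$ and $\tau=0.3$, and exclude
self-coupling. At $T=0.65$ every pattern with sufficiently short pauses can be
stabilized. At $T=0.5$ every realization of every pattern has a multiplier of
modulus at least $a/(1+\rho)>1.69$.

Because $F\leq\rho N$, a stable pattern requires $c_*\leq1+\rho$. Equally
spaced spikes with $\rho N\notin\mathbb{Z}$ have $F=\lfloor\rho N\rfloor$, so
by (B) stable patterns do exist for large $N$ whenever $c_*<1+\rho$. With or
without self-coupling, a necessary condition for stability is
\begin{equation}
\big(e^{\gamma(1-T)}-1\big)\,\lfloor\tau/T\rfloor<2.\label{eq:limit}
\end{equation}
To see this, suppose that $m\geq1$ and $a\geq a_0=1+2/m$. Contracting an
optimal measure by the factor $a_0/a$ gives the moments $a_0^n$, $n\leq m$.
The matrix with diagonal entries $c_*$ and off-diagonal entries
$a_0^{|i-j|}$, $0\leq i,j\leq m$, is thus positive semidefinite. For
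$\xi_j=m-2j$, induction gives $\sum_{j\leq i}a_0^{i-j}\xi_j=m(i+1)$, and by
symmetry $\sum_{j\geq i}a_0^{j-i}\xi_j=-m(m-i+1)$. Hence $\xi$ is an
eigenvector with eigenvalue $c_*-m-2$, and $c_*\geq m+2>1+\rho$. Inequality
(\ref{eq:limit}) bounds $T$ from below in terms of $\gamma$ and $\tau$ alone.
It is a network counterpart of the delay margin $2/p$ of a plant with one
unstable real pole $p$ \cite{MM07}.

The condition on the pauses in (B) cannot be dropped. Let $\tau<T$ and let all
neurons fire within a volley shorter than $\min(\tau,T-\tau)$. Then $F=0$ and
every cycle has $n=k$. Without self-coupling, (\ref{eq:cycles}) gives
$\sum_i\mu_i=Na$ for at most $N$ multipliers. Such a volley is unstable in
every network without self-coupling, even where $c_*=0$.

Are the sum rules the only obstacle to designing the multipliers? We derive
(B) from the following statement, which says that they almost are.

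\smallskip
(C) \emph{There are constants $\delta(\rho)>0$ and $C_0(\rho)$ with the
following property. Let consecutive spikes of a pattern be at most $\delta T$
apart. Let $Q$ be a real polynomial with $Q(0)=1$, $Q(1)=0$,
$\ln(Q/u^N)\in\cA$ and $\deg Q\leq N+F-C_0$. Then there are networks realizing
the pattern whose polynomials $P$ converge to $Q$.}

\smallskip
To obtain (B), take an optimal measure $\nu$ with moments $p_n$. By
Carath\'eodory's convexity theorem we may assume that it consists of at most
$n_*+1$ point masses. For a mass $\nu_i$ at $\lambda_i$, take
$\lfloor N\nu_i/2\rfloor$ copies of the pair
$(1-1/N)\lambda_i$, $(1-1/N)\bar\lambda_i$. Add the number $1$ once. For
$n\leq n_*$, the $n$th power sum of this list differs from $Np_n$ by an amount
bounded independently of $N$. We remove these differences for
$n=1,\dots,n_*$ in turn. Appending the $n$ roots of $\mu^n=\eta$, with real
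$|\eta|\leq1/2$, changes the $n$th power sum by $n\eta$, the lower ones not at
all, and each higher one by at most $n$. A bounded number of such steps
suffices. The final list has at most $c_*N+C'(a,\rho)$ entries, is closed
under conjugation and obeys the sum rules. Apart from the single entry $1$, it
lies inside the unit circle. With $C=C_0+C'$, statement (C) applies to
$Q=\prod(1-\mu\zeta)$. The approximating polynomials have bounded degree and
$P(1)=0$, so the networks are stable once $P$ is close enough to $Q$.

It remains to prove (C). The network will consist of a small ring that drives
a long chain, with feedback from the chain to the ring. Short loops in the
chain set the lowest coefficients of $P$, and the feedback sets all others. We
make the drive strong and the feedback weak. As in high-gain methods of pole
placement \cite{W92,LK95}, $P$ then depends linearly on the feedback in the
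limit. Weak feedback may also have either sign without causing early firing.

It is convenient to write each lag as $m+1+s$, with a \emph{shift}
$s\in(\theta-1,\theta)$. Modulo one, the shift of $j\to l$ is the difference
between the \emph{positions} $t_l/T$ and $t_j/T$ on the circle
$\mathbb{R}/\mathbb{Z}$. The shifts along a cycle add up to the integer
$r=n-(m+1)k$, its \emph{wrap}. Put $y=z^m(z-a)$ and
$\tilde P(z)=z^{(m+1)N}P(1/z)$, and define $\tilde Q$ in the same way. Then
(\ref{eq:cycles}) becomes
\begin{equation}
\tilde P=\sum_{\mathcal{Z}}y^{N-\sum k(Z)}
\prod_{Z\in\mathcal{Z}}\big(-w(Z)\,z^{-r(Z)}\big).\label{eq:laurent}
\end{equation}

We first fix some constants that depend only on $\rho$. Let $L$ be an even
integer with $0<\sigma=1/L<\min(\theta,1-\theta)$. For allowed $n$, let
$k(n)$ be the least $k$ with $(k,n)\in\cC$, and let
$s(n)=n/k(n)-m-1\in(\theta-1,\theta)$. As $n\to\infty$, $s(n)\to\theta$, so
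$\Lambda=2+2\sum_{s(n)\leq0}k(n)$ is finite. Set
\begin{gather}
\Gamma=L(m+1+\Lambda),\quad H=2\Gamma+L,\quad g_0=H+3L,\nonumber\\
J=L(m+2)g_0+2,\quad n_0=\lceil(H+2)(\rho+1)\rceil.
\end{gather}
The ring is $h_{-1}\to h_0\to\dots\to h_H\to h_{-1}$. The chain
$v_B\to v_{B-1}\to\dots\to v_0$ contains all other neurons, so $B=N-H-3$. It
consists of $v_B$, the loops, the bulk and the tail, in this order. All
connections along the ring and the chain have weight $1-a$ unless stated
otherwise. The neurons outside the bulk are called \emph{special}. We give
them nominal positions, and later select actual neurons close to these.

The neurons $h_{-1}$, $h_0$ and $v_B$ have nominal position $0$. The nominal
shift of $h_\alpha\to h_{\alpha+1}$ is $\sigma$ for $0\leq\alpha<\Gamma$ and
$-\sigma$ for $\Gamma\leq\alpha<H$. These shifts add up to $-1$. So $h_H$ also
has position $0$, and the ring has wrap $-1$.

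The tail consists of the neurons $v_j$, $0\leq j\leq J$, at the nominal
positions $-\theta-(j+\frac12)\sigma$. For even $j<J$ we add a connection
$v_j\to v_{j+1}$ and give both inputs of $v_{j+1}$ the weight $(1-a)/2$. They
are safe. This creates disjoint cycles of two neurons, each of wrap $0$ and
weight $\chi=(1-a)^2/2$.

A loop of winding $n$ consists of $k(n)$ consecutive neurons of the chain and
a return connection of weight $\omega\notin\{0,1-a\}$ from the last of them to
the first. All its connections have nominal shift $s(n)$. The chain connection
that enters the loop gets the weight $1-a-\omega\neq0$. Its nominal shift is
$s(n)-\kappa'$ if $\omega>0$ and $s(n)+\kappa'$ if $\omega<0$. After the first
arrival, the bracket in (\ref{eq:q}) is then $a+\omega$ or $1-\omega$,
respectively, so the inputs are safe. We use only $n<n_0$, and fix $\kappa'>0$
so small that these shifts lie in $(\theta-1,\theta)$ and are positive
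whenever $s(n)$ is.

The cycles introduced so far are disjoint. They give the polynomial
$P_0=u^N\prod_Z(1-w(Z)\zeta^{n(Z)}u^{-k(Z)})$, which vanishes at $\zeta=1$
because of the ring. We choose the loops so that
\begin{equation}
Q-P_0=O(\zeta^{n_0}).\label{eq:low}
\end{equation}
For this we note that the lowest order of a nonzero series in $\cA$ is
allowed. Indeed, let $n$ be least with some $c_{kn}\neq0$. The term $\zeta^n$
can cancel only if $n$ lies in two of the intervals $(k\rho,k(\rho+1))$. In
that case all later intervals overlap, and all larger integers are allowed.
Now start without loops. If $\ln(Q/P_0)\in\cA$ begins with $c\,\zeta^n$,
$c\neq0$, $n<n_0$, add a loop of winding $n$ with
$\omega=-c/(1-a)^{k(n)-1}$. Should this value be $1-a$, add two loops with
$\omega/2$ instead. This cancels the term $c\,\zeta^n$ and otherwise changes
only higher orders. Repeating the step gives (\ref{eq:low}), with at most two
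loops for each $n$.

The number of special neurons is thus at most a constant $C_1(\rho)$, and
their nominal shifts come from a finite list that depends only on $\rho$. Fix
$\kappa>0$ with $4\kappa<\min(\sigma,\kappa')$, so small that a change by
$2\kappa$ keeps each nominal shift in $(\theta-1,\theta)$ and preserves its
sign if it is nonzero. If $\delta$ is small, every arc of length $\kappa$
contains $C_1$ positions. We can then select distinct special neurons within
$\kappa$ of their nominal positions. The total shift along a path of the
connections specified above differs from its nominal value by at most
$2\kappa$. The wraps, and the order of arrivals at the loop entries, are as
planned.

All remaining $N_1$ neurons form the bulk, and we order them to make the total
shift large. Write $F=mN+F_0$. Then $F_0$ is the least number of positions in
an arc $(x,x+\theta]$, and $F_0\geq\lfloor\theta/\delta\rfloor$. The
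corresponding number $F_1$ for the bulk satisfies $F_0-C_1\leq F_1<N_1$, and
$F_1\geq2$ for small $\delta$. Number the bulk neurons cyclically by position.
A step of $F_1$ or $F_1-1$ places has a shift in $(0,\theta)$. Take steps of
$F_1$ places until a residue class modulo $\gcd(N_1,F_1)$ is exhausted, move
to the next class by a step of $F_1-1$ places, and continue. This path visits
every bulk neuron once. It advances by more than $(N_1-2)F_1>N_1(F_1-2)$
places, so its total shift is at least $F_1-2$. In the whole chain, negative
shifts occur only at the two ends of the bulk and at loops with $s(n)\leq0$.
There are at most $\Lambda$ of them.

For $\alpha\geq0$, let $S(\alpha,j)$ be the total shift along the path
$h_\alpha\to\dots\to h_H\to v_B\to\dots\to v_j$. A connection
$v_j\to h_\alpha$ closes this path to a cycle of wrap
$r(\alpha,j)=\lfloor S(\alpha,j)+\theta\rfloor$. Put $r_0=r(0,0)$. Every shift
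exceeds $-1$, so $S(0,0)\geq F_1-2-C_1$. With $C_0=2C_1+2$ and small $\delta$
we get
\begin{equation}
r_0\geq F_0-C_0\geq C_1.\label{eq:r0}
\end{equation}
For $\alpha\leq\Gamma$ and $j\leq J$, the choice of positions puts
$S(\alpha,j)+\theta$ within $2\kappa<\sigma/2$ of
$r_0+1-(\alpha+j+\frac12)\sigma$. Hence
\begin{equation}
r(\alpha,j)=r_0-\lfloor(\alpha+j)/L\rfloor
\qquad(\alpha\leq\Gamma,\ j\leq J).\label{eq:wrap}
\end{equation}

We now join the ring and the chain. Neuron $v_B$ receives input from $h_H$ and
$h_{-1}$. The earlier arrival has weight $K>0$ and the later one has weight
$1-a-K$, which is safe. For all $j$ and $-1\leq\alpha\leq H$ we add feedback
$v_j\to h_\alpha$ of weight $G_{\alpha j}/K$, and we subtract
$\sum_jG_{\alpha j}/K$ from the ring input of $h_\alpha$ to restore
(\ref{eq:row}). For any fixed real $G_{\alpha j}$ and large $K$, this network
realizes the pattern. If $k_0=2$, it has no self-coupling.

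Every new cycle passes through $v_B$ and contains exactly one strong
connection and one feedback connection. A family of disjoint cycles contains
at most one such cycle. Therefore
\begin{equation}
\lim_{K\to\infty}\tilde P=\tilde P_0
+z^{-r_0}\sum_{\alpha,j}G_{\alpha j}E_{\alpha j},\label{eq:limitP}
\end{equation}
where the $E_{\alpha j}$ do not depend on $G$. To compute them, let $\beta_j$
be the sum (\ref{eq:laurent}) for the subnetwork $v_0,\dots,v_{j-1}$. Its
leading term is $z^{(m+1)j}$, and for $j\leq J$
\begin{equation}
\beta_j=(y^2-\chi)^{\lfloor j/2\rfloor}\,y^{\,j\bmod2}.\label{eq:beta}
\end{equation}
Each feedback connection lies on two cycles, one through each input of $v_B$.
In the limit these inputs contribute opposite signs. For $\alpha\geq0$ both
cycles have the same wrap. They differ only in that $h_{-1}$ is left out
(a factor $y$) or visited (a factor $1-a$). Thus, up to a nonzero constant,
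\begin{equation}
E_{\alpha j}\propto\psi f_{\alpha j},\qquad
f_{\alpha j}=y^\alpha\beta_j\,z^{r_0-r(\alpha,j)},\label{eq:E}
\end{equation}
where $\psi=y-(1-a)$. For $\alpha=-1$ and $j\leq J$, one cycle visits
$h_0,\dots,h_H$ and has wrap $r(0,j)$. The other leaves them out and has wrap
$r(0,j)+1$. By (\ref{eq:wrap}),
\begin{equation}
E_{-1,j}\propto z^{\lfloor j/L\rfloor-1}\beta_j
\big[y^{H+1}-(1-a)^{H+1}z\big].\label{eq:Eextra}
\end{equation}

Which polynomials do these terms span? Let $W$ be the real span of the
$f_{\alpha j}$. We claim that $W$ contains a polynomial in $z$ of each degree
from $0$ to
\begin{equation}
d_1=(m+1)(N-1)+r_0-n_0,
\end{equation}
and hence all polynomials of degree at most $d_1$.

Low degrees come from the tail. Given $0\leq d\leq(m+2)g_0$, put
$j=\lfloor Ld/(L(m+1)+1)\rfloor$ and $n=d-(m+1)j$. Then
$0\leq nL-j\leq L(m+1)$, and $0\leq n\leq d$. Let $2i$ be the even one of the
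numbers $nL-j$ and $nL-j+1$. It satisfies $2i\leq\Gamma$, $j+2i\leq J$ and
$\lfloor(j+2i)/L\rfloor=n$. By (\ref{eq:wrap}) and (\ref{eq:beta}), for
$0\leq p\leq i$,
\begin{equation}
f_{2p,\,j+2i-2p}=z^n\beta_j\,(y^2)^p\,(y^2-\chi)^{i-p}.
\end{equation}
Summing with the coefficients $(-1)^{i-p}\binom{i}{p}$ gives
$\chi^iz^n\beta_j\in W$. This polynomial has degree $d$.

Higher degrees come from the $f_{\alpha j}$ with $\Gamma\leq\alpha\leq H$ and
$3L\leq j\leq B$. We first check that they contain no negative powers of $z$.
Suppose $v_j$ lies in the tail or the bulk. Then $\beta_j$ is a polynomial in
$y$. Moreover $S(\alpha,j)\leq S(0,j)+1+2\kappa$. The chain from $v_j$ to
$v_0$ contains $3L$ connections of the tail and at most one negative shift, so
$S(0,0)\geq S(0,j)+2-2\kappa$. Hence $r(\alpha,j)\leq r_0$. Suppose instead
that $v_j$ precedes the bulk. Then all cycles that contribute to
$f_{\alpha j}$ consist of special neurons. The total wrap of each family is
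below $C_1\leq r_0$.

The degree of these polynomials is
\begin{equation}
D(\alpha,j)=(m+1)(\alpha+j)+r_0-r(\alpha,j).
\end{equation}
Fix $g=\alpha+j$ with $g_0\leq g\leq B+\Gamma$, and let $\alpha$ run from
$\Gamma$ to $H$. In each step $S(\alpha,g-\alpha)$ changes by the difference
of two shifts, which is less than $1$ in modulus. So $D$ changes by at most
one, and its values fill an interval $I_g$ of integers. It contains
$D_g=D(\Gamma,g-\Gamma)$. The nominal shift from $h_\Gamma$ to $h_H$ is
$-(m+2+\Lambda)$, whereas every stretch of the chain has total shift at least
$-\Lambda$. For $g<B+\Gamma$ this gives
\begin{equation}
S(H,g+1-H)-S(\Gamma,g-\Gamma)>m+1,
\end{equation}
and so $D(H,g+1-H)\leq D_g$. Thus $I_{g+1}$ contains every integer $d$ with
$D_g\leq d\leq D_{g+1}$, and all degrees from $D_{g_0}$ to $D_{B+\Gamma}$
occur. By (\ref{eq:wrap}), $D_{g_0}\leq(m+2)g_0$. At the other end,
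$D_{B+\Gamma}=(m+1)(N-1)+r_0-n$, where $n<n_0$ is the winding of the cycle
$h_\Gamma\to\dots\to h_H\to v_B\to h_\Gamma$. This proves the claim.

By (\ref{eq:E}), the span of the $E_{\alpha j}$ contains all multiples of
$\psi$ of degree at most $d_1+m+1$. Now take (\ref{eq:Eextra}) with
$j=(n+1)L$, $n=0,\dots,m$. These are polynomials whose degrees are bounded in
terms of $\rho$, and so are below $d_1$ for small $\delta$. Modulo $\psi$ we
have $y\equiv1-a$, and $\beta_j$ is a nonzero constant because
$\chi\neq(1-a)^2$. These polynomials therefore reduce to nonzero multiples of
$z^n(1-z)$. Since $\psi$ has degree $m+1$, every multiple of $1-z$ is
congruent to a combination of them. Hence the span of the $E_{\alpha j}$
contains every polynomial of degree at most $d_1+m+1$ that vanishes at $z=1$.

The difference $z^{r_0}(\tilde Q-\tilde P_0)$ is such a polynomial. Its degree
is bounded by (\ref{eq:low}), and it vanishes at $z=1$. It has no negative
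powers by (\ref{eq:r0}), because the exponents in $\tilde Q$ are at least
$C_0-F_0$ and those in $\tilde P_0$ exceed $-C_1$. We can thus choose the
$G_{\alpha j}$ so that the limit (\ref{eq:limitP}) equals $\tilde Q$. This
completes the proof of (C), and with it the proof of (B).

In summary, the existence of a network for every fast simple pattern
\cite{MT06} does not extend to the existence of a stable one. For identical
leaky integrate-and-fire neurons with a common delay, a stable non-degenerate
pattern needs at least $(c_*-1)N$ spikes in transit at all times. If its
pauses are sufficiently short, a bounded number more is enough. The delay
enters twice. It postpones the correction of timing errors, which produces the
sum rules. It also keeps spikes in transit, and their times supply the
additional multipliers needed to satisfy these rules inside the unit circle.

Several questions remain. (i) Our criterion leaves open a range of $C$ values
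of $F$, and for patterns with long pauses we give only necessary conditions.
(ii) The networks we construct use strong, finely tuned couplings and need not
separate into excitatory and inhibitory neurons. Bounded couplings or
prescribed signs leave (A) intact but may impose a stricter limit. (iii) The
sum rules rest on the fact that the factor $a$ does not depend on the
couplings. For other rise functions it generally does, and we do not know
which limits remain for them, or for patterns with several spikes per neuron.

\end{document}
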